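# Every finite pattern of equilibrium selection by distributional stability occurs in some binary game

Claude

*Autonomous unpublished manuscript*

**Abstract**

An aggregate equilibrium of a heterogeneous population is distributionally stable if it attracts all nearby aggregate strategies, whichever agents are taking each action. Zusai (2018a) proposes to select an equilibrium by raising the bound on switching costs in a tempered best response dynamic, expecting that fewer and fewer equilibria remain distributionally stable. We show that no such monotonicity holds in general. Take finitely many of these dynamics with different bounds, and assign to each an arbitrary subset of $\{1,\dots,n\}$, where $n\ge2$. We construct a binary game with positive externality and $n$ locally stable equilibria in which each dynamic selects exactly its assigned subset. If the dynamics are truncations of one switching rate function at bounds increasing to infinity, a sequence of subsets occurs in some game if and only if it is eventually constant. Finally, any two tempered best response dynamics that differ by more than the unit of time select opposite equilibria in some game. Our games have nonlinear payoffs and depend on the given dynamics.

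*Keywords:* evolutionary dynamics, payoff heterogeneity, equilibrium selection, distributional stability

## 1 Introduction

In this paper, we ask how far equilibrium selection by distributional stability can be taken. When agents differ persistently in payoffs, the aggregate strategy under the standard best response dynamic (BRD) follows an autonomous differential equation (Ely and Sandholm, 2005). This fails under the tempered BRD of Zusai (2018b), in which an agent with more to gain switches sooner. Zusai (2018a) shows that the aggregate strategy may then leave a locally stable equilibrium for good if the wrong agents are taking each action. He calls an equilibrium *distributionally stable* if it attracts every nearby aggregate strategy under every assignment of actions to types.

He also proposes a selection procedure. Let the switching rate increase with the payoff gain up to a bound $s$ and stay constant beyond it. A larger $s$ makes the dynamic more sensitive to payoffs. It is expected to eliminate more equilibria, until a single "most robust" one remains. The support for this expectation is a sufficient condition for distributional stability that becomes harder to meet as $s$ grows. The general theory of heterogeneous dynamics in Zusai (2019) covers existence, stationarity and stability of strategy compositions, and does not compare the refinements obtained from different dynamics. To our knowledge, no such comparison has been made.

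We find that distributional stability itself can vary with $s$ in an arbitrary way. For any finite list of sensitivity levels, or of disjoint closed intervals of them, we can prescribe which equilibria survive at each (Theorem 1). An equilibrium may be eliminated and reinstated any finite number of times. For truncations of a fixed switching rate function, we also prove a converse: in each game, the expected monotonicity does hold at each equilibrium for all large $s$. Along any unbounded grid of sensitivity levels, these results characterize the possible outcomes exactly (Theorem 2). No other index of sensitivity can restore monotonicity in all games, because any two different tempered BRDs give incomparable refinements (Theorem 3).

The conclusion resembles that of Bergin and Lipman (1996), who show that state-dependent mutations can make stochastic evolution select any strict equilibrium. They fix the game and design the dynamic. We take the dynamics as given and design the game. Golman and Page (2010) show that basins of attraction under two learning rules can be almost disjoint in homogeneous games with three actions. Here there are two actions, so all our dynamics would have the same basins in a homogeneous population.

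Section 2 sets up the model. Section 3 states the results, and Section 4 explains the construction. Section 5 concludes. The proofs are in the Appendix.

## 2 Model

### 2.1 Binary games with payoff heterogeneity

A unit mass of agents choose between $I$ (In) and $O$ (Out). Action $I$ pays $F(\bar x)$, where the **aggregate strategy** $\bar x$ is the mass of agents choosing $I$. Action $O$ pays the agent's type. We assume that $F$ is Lipschitz and nondecreasing (positive externality), and that the c.d.f. $P_\Theta$ of types is Lipschitz.

We label agents by **rank** $r\in[0,1]$, so that rank $r$ has type $\theta(r)=P_\Theta^{-1}(r)$. A **game** is then a pair $(F,\theta)$. A **Bayesian strategy** is a measurable function $x:[0,1]\to[0,1]$ giving the participation rate of each rank, and $\bar x=\int x(r)\,dr$.

An **aggregate equilibrium** solves $P_\Theta(F(\bar x))=\bar x$. It is **locally stable** if it is asymptotically stable under the homogenized BRD $\dot{\bar x}=P_\Theta(F(\bar x))-\bar x$.

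A game is **regular** if $F$ and $\theta$ are increasing and bi-Lipschitz. Types then fill a bounded interval, with a density bounded above and away from zero. The interior equilibria of a regular game are the zeros of $F-\theta$. An isolated zero is locally stable exactly when $F-\theta$ changes sign there from positive to negative.

### 2.2 Tempered best response dynamics

**Definition 1** (Tempering function). A tempering function with **bound** $s\in(0,\infty]$ is a Lipschitz function $Q:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, is strictly increasing on $[0,s)$, and is constant on $[s,\infty)$. By a choice of the unit of time, we normalize $\sup Q=1$.

One can read $Q$ as the c.d.f. of a switching cost whose support has upper end $s$. The bound is written $\breve\pi^\sharp$ in Zusai (2018a). The tempered BRD is

$$\dot x_t(r)=v\big(F(\bar x_t)-\theta(r),\,x_t(r)\big),\qquad v(q,x):=Q(q)(1-x)-Q(-q)x. \tag{1}$$

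This equation is Lipschitz in the supremum norm, so it has a unique solution from every Bayesian strategy.

**Definition 2** (Distributional stability; Zusai, 2018a). An aggregate equilibrium $\bar x^*$ is distributionally stable under $Q$ if there is $\eta>0$ such that $\bar x_t\to\bar x^*$ from every Bayesian strategy $x_0$ with $|\bar x_0-\bar x^*|<\eta$.

Suppose that the locally stable equilibria are $\bar x_1^*<\dots<\bar x_n^*$. We say that $Q$ **selects** $S\subset\{1,\dots,n\}$ if the distributionally stable equilibria under $Q$ are exactly the $\bar x_i^*$ with $i\in S$.

## 3 Limits of selection by distributional stability

### 3.1 Raising the bound on switching costs

**Theorem 1** (Arbitrary selection). *Let $K_1<\dots<K_m$ be disjoint compact intervals in $(0,\infty]$, possibly single points. For each $s$ in their union, let $Q_s$ be a tempering function with bound $s$. Assume that the $Q_s$ have a common Lipschitz constant and depend continuously on $s$ in the supremum norm.*

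*For any $n\ge2$ and any $S_1,\dots,S_m\subset\{1,\dots,n\}$, there is a regular game with exactly $n$ locally stable equilibria in which $Q_s$ selects $S_j$ whenever $s\in K_j$.*

If the $K_j$ are points, the two assumptions on $Q_s$ hold automatically. The theorem therefore covers every finite set of tempering functions with distinct bounds, whatever their shapes.

*Example* 1 (Uniform switching costs). Let $Q_s(q)=\min\{q/s,1\}$ for $q\ge0$, and let $K_j=[j,j+0.99]$ for $j=1,\dots,100$. There is a game with two locally stable equilibria in which only the lower one is distributionally stable on the odd intervals, and only the upper one on the even intervals. ∎

Theorem 1 allows any finite number of changes. To see whether they can go on forever, fix a strictly increasing, locally Lipschitz $R:\mathbb R_+\to\mathbb R_+$ with $R(0)=0$. Its **truncations** are

$$Q_s(q)=R(\min\{q,s\})/R(s)\qquad(q\ge0,\ 0<s<\infty). \tag{2}$$

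**Theorem 2** (The only restriction). *Let $Q_s$ be given by (2).*

*i) For any game, possibly with unbounded types, and any aggregate equilibrium $\bar x^*$, there is $s_0<\infty$ with the following property. If $s_0\le s<s'$ and $\bar x^*$ is distributionally stable under $Q_{s'}$, then it is so under $Q_s$.*

*ii) Let $n\ge2$, $0<s_1<s_2<\cdots\to\infty$, and $S_1,S_2,\ldots\subset\{1,\dots,n\}$. There is a game with exactly $n$ locally stable equilibria in which $Q_{s_k}$ selects $S_k$ for every $k$, if and only if the sequence $(S_k)$ is eventually constant. The game can then be taken regular.*

Thus the procedure has a limit, but the limit can be any subset, including the empty set and the whole set. Even if it is a single equilibrium, that equilibrium may be the only one rejected at each of the first hundred levels.

### 3.2 Other comparisons of payoff sensitivity

One might hope to do better by ordering tempering functions by convexity or by elasticity. No such order works in all games.

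**Theorem 3** (No two dynamics are comparable). *Let $Q\ne\tilde Q$ be tempering functions, with equal or different bounds. For any $n\ge2$ and any $S,\tilde S\subset\{1,\dots,n\}$, there is a regular game with exactly $n$ locally stable equilibria in which $Q$ selects $S$ and $\tilde Q$ selects $\tilde S$.*

In particular, distributional stability under $Q$ implies distributional stability under $\tilde Q$ in every game only if $Q=\tilde Q$.

### 3.3 Scope of the results

The games in Theorems 1 and 3 do not rely on exact ties. Their conclusions persist in every regular game that has the same number of equilibria and whose $F$ and $\theta$ are uniformly close enough to ours (Lemma 1 below). The permitted perturbation may be very small.

The sufficient condition in Zusai (2018a, Section 5.1) remains valid, and the set of equilibria that it certifies does shrink with $s$. Our theorems concern distributional stability itself. They do not address his remark on risk dominance in linear games, because our payoff functions are nonlinear.

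## 4 Construction of the games

### 4.1 One block for each equilibrium

It is convenient to allow any population size $M$, with ranks in $[0,M]$. Three changes of variables preserve (1):

- rescaling ranks and masses by a common factor;
- adding the same constant to $F$ and $\theta$;
- **reflection**, which replaces $F(y)$, $\theta(r)$, $x(r)$ by $-F(M-y)$, $-\theta(M-r)$, $1-x(M-r)$.

We design each equilibrium separately. In its own units, it is located at $1$ and has a tipping point at $1+\tau$, where $\tau:=3/4$.

**Definition 3** (Block). A block is a nondecreasing Lipschitz function $g:[0,2]\to\mathbb R$, together with $h>0$ and $\varepsilon\in(0,1/8)$, such that $g(0)<0=g(1)$ and $g=h$ on $[1+\varepsilon,2]$. Its payoff function is

$$f(y)=0\quad(0\le y\le1),\qquad f(1+z)=g(1+z/2)\quad(0\le z\le1).$$

Here $g$ plays the role of $\theta$. Note that $f\ge g$ on $[0,1]$, $f\le g$ on $[1,2]$, and $f=h$ on $[1+2\varepsilon,2]$. We call the ranks in $[0,1]$ **insiders**, those in $(1,1+\varepsilon)$ the **ladder**, and the others the **crowd**.

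**Definition 4** (Extension). Let $0<d<\varepsilon$. A regular game on $[0,M]$, $M\ge2$, is a $d$-extension of the block if

- (E1) $|F-f|<d$ and $|\theta-g|<d$ on $[d,2]$;
- (E2) $1$ is the only zero of $F-\theta$ in $[d,1+\tau-d]$;
- (E3) $F(1+\tau-d)<\theta(1+\varepsilon)$ and $F(1+\tau+d)>\theta(2)$.

A **family** $\mathcal Q$ is a set of tempering functions that is compact in the supremum norm and has a common Lipschitz constant. A block is **stable for** $\mathcal Q$ if, for all small $d$, the equilibrium $1$ is distributionally stable in every $d$-extension under every $Q\in\mathcal Q$. It is **unstable for** $\mathcal Q$ if, for all small $d$, this equilibrium fails to be distributionally stable in every $d$-extension under every $Q\in\mathcal Q$.

**Lemma 1** (Assembly). *Take $n\ge2$ blocks. For all small $d$, there is a regular game with exactly $2n-1$ aggregate equilibria and the following properties.*

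*a) Exactly $n$ equilibria $\bar x_1^*<\dots<\bar x_n^*$ are locally stable. The others are not distributionally stable under any tempering function.*

*b) For each $i$, a change of variables sends $\bar x_i^*$ to $1$ and makes the game a $d$-extension of block $i$.*

*Both properties persist in every regular game that has $2n-1$ equilibria and is uniformly close enough to this one.*

### 4.2 A lottery test

When the ladder is small, stability is often decided by comparing two switching rates. Define

$$U(Q):=\int_0^\tau Q(-g(r))\,dr-\tau Q(h).$$

Its sign tells whether a decision maker with utility $Q$ prefers the payoff gain of a random rank in $[0,\tau]$ to the sure amount $h$.

**Lemma 2** (Lottery test). *Fix a family $\mathcal Q$, the number $h$, and the restriction of $g$ to $[0,1]$. If $U<0$ on $\mathcal Q$, every block with these data and small enough $\varepsilon$ is stable for $\mathcal Q$. If $U>0$ on $\mathcal Q$, every such block with small enough $\varepsilon$ is unstable for $\mathcal Q$.*

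### 4.3 How can greater sensitivity restore stability?

Theorem 1 mainly uses the case $U(Q)=0$, in which the crowd and most insiders switch at the full rate. We describe the mechanism informally here.

An escape starts with a mass $u$ of the ladder and crowd taking $I$, and an equal mass of insiders taking $O$. The crowd leaves at rate one. So the aggregate can begin to rise only if almost all the absent insiders enter at rate one as well. This limits $u$ to about $\tau+\omega(s)$, the mass of insiders whose payoff gain is at least $s$. The function $\omega$ is decreasing, and we can choose it freely through the type distribution.

Agents on the ladder who are within $s$ of indifference leave more slowly. They lift the aggregate and hence the payoff, which slows the agents further up the ladder. After some time $T(s)$ the payoff reaches $h$ and the crowd stops leaving. The remaining mass is about $ue^{-T(s)}$, and the escape succeeds if it exceeds $\tau$.

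Raising $s$ thus has two opposing effects: it shortens the climb, and it reduces the mass with which the climb can start. If the density of types on the ladder is proportional to $e^{\lambda\theta}$ with $\lambda$ large, then $T(s)=e^{-\lambda s+o(\lambda)}$, whatever the shape of $Q_s$. We let $\omega(s)$ pass above and below this curve as the prescribed pattern requires.

## 5 Concluding remarks

Any theorem saying that greater payoff sensitivity sharpens selection by distributional stability must restrict the games or the range of sensitivities. Positive externality, two actions and a bounded type density are not enough. Linear payoffs are a natural restriction to examine next. We also leave open whether Theorem 3 extends to every finite set of distinct tempering functions. Theorem 1 settles this when their bounds differ.

## A Proofs

### A.1 Preliminaries

Let $L$ be a Lipschitz constant of $Q$. The function $v(q,x)$ is nondecreasing and $L$-Lipschitz in $q$, is nonincreasing in $x$, and satisfies

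$$Q(q)-x\le v(q,x)\le1-x. \tag{A.1}$$

Suppose that $\dot x=v(q_t,x)$ and $\dot x'=v(q'_t,x')$ with $x_0\le x_0'$. Whenever $x>x'$, we have $\dot x-\dot x'\le L(q_t-q'_t)_+$. Hence

$$(x_t-x'_t)_+\le L\int_0^t(q_w-q'_w)_+\,dw. \tag{A.2}$$

This is the usual comparison argument for cooperative systems (Smith, 1995).

We also need two facts about regular games. The first is the potential argument of Sandholm (2001), extended to heterogeneous populations by Zusai (2019).

**Fact 1.** *Every limit point of $\bar x_t$ is an aggregate equilibrium.*

*Proof.* Write $q_t(r)=F(\bar x_t)-\theta(r)$. The bounded function $\int_0^{\bar x_t}F(y)\,dy-\int\theta x_t\,dr$ has time derivative

$$\Gamma_t=\int q_t\,v(q_t,x_t)\,dr=\int|q_t|\,Q(|q_t|)\,\big|\mathbf 1\{q_t>0\}-x_t\big|\,dr.$$

Since $\Gamma_t$ is nonnegative, integrable and Lipschitz in $t$, it tends to zero. For $\delta>0$, the ranks with $|q_t|\le\delta$ have mass $O(\delta)$. So the aggregate best response $\int\mathbf 1\{q_t>0\}\,dr$ differs from $\bar x_t$ by at most $O(\delta)+\Gamma_t/(\delta Q(\delta))$. Let $t\to\infty$ and then $\delta\to0$. □

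**Fact 2.** *If $F\big(\int_0^\rho x_t\,dr\big)>\theta(\rho)$ at some time, then $\int_0^\rho x_t\,dr$ is nondecreasing from that time on.*

*Proof.* While the inequality holds, $F(\bar x_t)>\theta(\rho)$, so no rank below $\rho$ leaves $I$. The integral does not decrease, and the inequality persists. □

### A.2 Proof of Lemma 1

Let $\psi_i$ be the piecewise linear function through

$$(0,-\tfrac12),\quad(1,0),\quad(\tfrac74-d,\tfrac{\varepsilon_i}2),\quad(\tfrac74,\tfrac34),\quad(\tfrac74+d,\tfrac54),\quad(2,\tfrac32).$$

Put $\hat f_i=f_i+\frac d2\psi_i$ and $\hat g_i(y)=g_i(y)+\frac d2(y-1)$. Both are increasing and bi-Lipschitz. Their difference $\hat f_i-\hat g_i$ is positive on $[0,1)\cup(\frac74,2]$ and negative on $(1,\frac74)$. The pair satisfies (E1) and (E2). It also satisfies (E3), because

$$\hat f_i(\tfrac74-d)=h_i+\tfrac{d\varepsilon_i}4<h_i+\tfrac{d\varepsilon_i}2=\hat g_i(1+\varepsilon_i),\qquad \hat f_i(\tfrac74+d)=h_i+\tfrac{5d}8>h_i+\tfrac d2=\hat g_i(2).$$

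We build a game on $[0,\frac72]$ and rescale it to unit mass at the end. For $i\le n-1$, let $c_i=(d/3)^{n-1-i}$ and set

$$F(y)=b_i+\hat f_i(y/c_i),\qquad\theta(y)=b_i+\hat g_i(y/c_i)\qquad\text{on }[dc_i,2c_i],$$

except that the interval for $i=1$ starts at $0$ and the interval for $i=n-1$ ends at $\frac74$. For $i\le n-2$ we have $dc_{i+1}=3c_i$, and we choose the constants so that $\theta(3c_i)=F(2c_i)+d$. Then

$$\theta(2c_i)<F(2c_i)<\theta(3c_i)<F(3c_i).$$

Linear interpolation on $[2c_i,3c_i]$ therefore keeps both functions increasing, with $F>\theta$.

On $[\frac74,\frac72]$ we use the reflection of the last block:

$$F(y)=b_n-\hat f_n(\tfrac72-y),\qquad\theta(y)=b_n-\hat g_n(\tfrac72-y).$$

Since $\hat f_i(\frac74)=\hat g_i(\frac74)$ for every $i$, one choice of $b_n$ makes both functions continuous.

The game is regular, with $F(0)>\theta(0)$ and $F(\frac72)<\theta(\frac72)$. The difference $F-\theta$ has $2n-1$ zeros and changes sign at each. The locally stable ones are $c_1,\dots,c_{n-1}$ and $\frac52$. If $\rho$ is slightly above any other zero, then $F(\rho)>\theta(\rho)$. By Fact 2, the path from $\mathbf 1_{[0,\rho]}$ keeps $\bar x_t\ge\rho$. This proves a).

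Property b) is immediate for $i\le n-2$. For $i=n-1$, only the interval $[\frac74,2]$ remains to be checked. There, after subtracting $b_{n-1}$,

$$\theta(y)=h_{n-1}+\tfrac d2(y-1),\qquad F(y)=h_{n-1}+\tfrac d2\big(\tfrac32-\psi_n(\tfrac72-y)\big).$$

As $0\le\psi_n(\frac72-y)\le\frac34$, condition (E1) holds. Also $F(\frac74+d)=h_{n-1}+\frac d2(\frac32-\frac{\varepsilon_n}2)>\theta(2)$, which gives (E3). The case $i=n$ is the same calculation in the reflected game.

Finally, a uniformly close game with $2n-1$ equilibria has exactly one zero near each of ours, with the same sign change. This gives a) and (E2). The strict inequalities (E1) and (E3) survive both the perturbation and the small change of scale. □

For later use, note that $F$ takes its values within the range of $\theta$. So every payoff gain in this game is at most

$$\theta(\tfrac72)-\theta(0)\le\sum_{i=1}^n\big(h_i-g_i(0)\big)+3nd. \tag{A.3}$$

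### A.3 Three estimates for a block

Fix a block and a family $\mathcal Q$. Constants in this subsection may depend on both, but not on $Q\in\mathcal Q$ or on the extension. Let $\ell$ be a Lipschitz constant of $g$, and hence of $f$. Define

$$Z_t=\int_{1+\varepsilon}^Mx_t\,dr,\qquad V_Q(u)=\int_0^u\big[Q(-g(r))-Q(g(1+r))\big]\,dr\quad(0\le u\le1).$$

Thus $Z_t$ is the mass of participants in the crowd. The function $V_Q$ is concave, with $V_Q(0)=0$.

**Lemma 3.** *Let $d$ be small. In any $d$-extension and under any $Q\in\mathcal Q$, a path with $\bar x_0>1/2$ stays above $d$. If it does not converge to $1$, then it exceeds $1+2\varepsilon$ at some time, and $Z_t>\tau-2\varepsilon$ at all times.*

*Proof.* Choose $\beta\in(0,\frac12)$ below $\min_{Q\in\mathcal Q}\int_0^1Q(-g)\,dr$. For small $d<\beta$, (A.1) and (E1) show that at $\bar x=\beta$,

$$\dot{\bar x}\ge\int_d^1Q(-g(r)-2d)\,dr-\beta>0.$$

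Hence $\bar x_t\ge\beta$ at all times. By Fact 1 and (E2), the path converges to $1$ if $\limsup\bar x_t\le1+\tau-\varepsilon$. This covers any path that never exceeds $1+2\varepsilon$.

Next, $\bar x_t\le1+\varepsilon+Z_t$. While $Z_t<\tau-\varepsilon-d$, (E3) gives $F(\bar x_t)<\theta(1+\varepsilon)$ and so $\dot Z_t\le0$. Therefore, if $Z_t\le\tau-2\varepsilon$ at one time, the same holds ever after. Then $\bar x_t\le1+\tau-\varepsilon$ ever after, and the path converges to $1$. □

**Lemma 4.** *For each $c>0$, the following holds for all small $\zeta,d>0$. Let $Q\in\mathcal Q$ and $V_Q(u)\le-c$. If a path in a $d$-extension starts below $1+\zeta$ and first reaches $1+\zeta$ at time $t_0$, then $Z_{t_0}<u+\zeta$.*

*Consequently, the block is stable for $\mathcal Q$ if $V_Q(\tau-3\varepsilon)<0$ for all $Q\in\mathcal Q$.*

*Proof.* Work at time $t_0$, where $\dot{\bar x}\ge0$. Put $W=\int_0^1(1-x)\,dr$, so that $\int_1^Mx\,dr=W+\zeta$. Extend $g$ by $g=h$ on $[2,M]$, and let $\delta=\ell\zeta+2d<h$. By (E1) and the monotonicity of $\theta$,

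$$F(1+\zeta)-\theta(r)\le-g(r)+\delta\qquad\text{for all }r\ge d.$$

The ranks below $d$ contribute at most $d$ to $\dot{\bar x}$. On $[d,2]$ we have $\dot x\le v(-g,x)+L\delta$. Above $2$ we have $\dot x\le-Q(h)x+L\delta x$, and $\int_2^Mx\,dr\le2$. Summing,

$$0\le\dot{\bar x}\le\int_0^1Q(-g)(1-x)\,dr-\int_1^MQ(g)x\,dr+d+4L\delta\le V_Q(W)+d+4L\delta.$$

The last step holds because $Q(-g)$ is nonincreasing and $Q(g)$ is nondecreasing. The first integral is thus at most $\int_0^WQ(-g)\,dr$, and the second is at least $\int_1^{1+W}Q(g)\,dr$.

If $W\ge u$, concavity gives $V_Q(W)\le-c$, a contradiction once $d+4L\delta<c$. So $Z_{t_0}\le W+\zeta<u+\zeta$.

For the consequence, compactness gives a common $c$ for $u=\tau-3\varepsilon$. Take $\zeta\le\varepsilon$. Suppose that a path from $\bar x_0\in(\frac12,1+\zeta)$ does not converge to $1$. By Lemma 3 it reaches $1+\zeta$. Then $Z_{t_0}<\tau-2\varepsilon$, which contradicts Lemma 3. □

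To prove instability, we use the **test path** with parameter $u\in(\tau,1)$. This is the solution of (1) on $[0,2]$ with $(F,\theta)=(f,g)$ and $x_0=\mathbf 1_{(u,1+u]}$. It has $\bar x_0=1$.

As in the proof of Theorem 7 in Zusai (2018a), we can compare it with the path under a frozen payoff. Since $f\ge0$, (A.2) gives

$$\bar x_t\ge1+G(t),\qquad G(t):=\int_0^u\big[e^{-tQ(g(1+r))}-e^{-tQ(-g(r))}\big]\,dr. \tag{A.4}$$

Here $G(0)=0$, $G'(0)=V_Q(u)$ and $|G''|\le1$.

**Lemma 5.** *Suppose that there is $c>0$ such that, for each $Q\in\mathcal Q$, some test path reaches $1+2\varepsilon$ by a time $T$ with $ue^{-T}\ge\tau+c$. Then the block is unstable for $\mathcal Q$.*

*Proof.* Note that $T<1$. When the test path reaches $1+2\varepsilon$, the payoff is $h\ge g$. Under the constant payoff $h$ nobody leaves $I$, so by uniqueness the payoff stays at $h$. From then on, the ranks in $(1,1+u]$ keep $x\ge e^{-T}$, and insiders enter at rate at least $Q(h)$. Hence

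$$\bar x_t\ge1+\tau+c-e^{-Q(h)(t-1)}\qquad(t\ge1).$$

Choose $t^*$, common to $\mathcal Q$, with $\bar x_{t^*}\ge1+\tau+c/2$.

In a $d$-extension, let $x'$ be the path from the same initial strategy, extended by zero above rank $2$. Put $D_t=\int_0^2(x_t-x'_t)_+\,dr$. By Lemma 3, $\bar x'_t\ge d$, so

$$F(\bar x'_t)\ge f(\min\{\bar x'_t,2\})-d\ge f(\bar x_t)-\ell D_t-d.$$

Applying (A.2) to each rank in $[d,2]$ gives

$$D_t\le d+2L\int_0^t(\ell D_w+2d)\,dw.$$

By Gronwall's inequality, $D_{t^*}=O(d)$. For small $d$ we obtain $\int_0^2x'_{t^*}\,dr\ge1+\tau+d$. By (E3) and Fact 2 with $\rho=2$, we have $\bar x'_t>1+\tau$ for all $t\ge t^*$, although $\bar x_0'=1$. □

### A.4 Proof of Lemma 2

We have $|V_Q(u)-U(Q)|\le|u-\tau|+\varepsilon$. If $U<0$ on $\mathcal Q$, then $V_Q(\tau-3\varepsilon)<0$ on $\mathcal Q$ for small $\varepsilon$, and Lemma 4 applies.

If $U>0$ on $\mathcal Q$, there are $u\in(\tau,1)$ and $c>0$ such that $V_Q(u)\ge c$ for all $Q\in\mathcal Q$ and all small $\varepsilon$. Fix $T\in(0,c]$ with $ue^{-T}>\tau$. By (A.4), $\bar x_T\ge1+cT/2$. This exceeds $1+2\varepsilon$ for small $\varepsilon$, and Lemma 5 applies. □

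### A.5 Proof of Theorem 1

Let $\mathcal Q_j=\{Q_s:s\in K_j\}$, and fix $J\subset\{1,\dots,m\}$. We construct a block that is stable for $\mathcal Q_j$ if $j\in J$, and unstable for $\mathcal Q_j$ otherwise. The theorem then follows from Lemma 1, with $J=\{j:i\in S_j\}$ for block $i$.

*Step 1: the block.* Choose finite $a$ and $h$ in $(\max K_{m-1},\min K_m)$, where $\max K_0:=0$. Take $a<h$ if $m\in J$, and $a>h$ otherwise. We will have $g=-a$ on $[0,\tau]$, so that $U(Q)=\tau(Q(a)-Q(h))$. Lemma 2 then gives the required conclusion for $\mathcal Q_m$, provided that $\varepsilon$ is chosen small after the insiders' types are fixed. This settles $m=1$, so assume $m\ge2$.

Let $K'=K_1\cup\dots\cup K_{m-1}$. Choose $\sigma>0$ so that the sets $\{0\},K_1,\dots,K_{m-1},\{h\}$ are more than $4\sigma$ apart. Put

$$\gamma=\min_{s\in K'}\big(1-Q_s(s-\sigma)\big)>0.$$

Next take $\lambda$ so large that, for all $s\in K'$,

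$$e^{\lambda\sigma}\ge\max\Big\{8,\frac{12\lambda h}\gamma\Big\},\qquad\frac\gamma{2e}\big(e^{\lambda(s-\sigma)}-1\big)-1\ge\frac\gamma6e^{\lambda(s-\sigma)}. \tag{A.5}$$

For $s\in K_j$ with $j<m$, define

$$\omega(s)=\begin{cases}e^{-\lambda(s+2\sigma)}&\text{if }j\in J,\\ e^{-\lambda(s-2\sigma)}&\text{if }j\notin J.\end{cases}$$

By the choice of $\sigma$, this function is strictly decreasing on $K'$, and $\omega\le e^{-2\lambda\sigma}<1/8$. Set

$$g=-a\ \text{ on }[0,\tau],\qquad g(\tau+\omega(s))=-s\ \text{ for }s\in K',\qquad g(1)=0,$$

and interpolate linearly on the rest of $[\tau,1]$. Then $g$ is Lipschitz and strictly increasing on $[\tau,1]$.

Last, take a small $\alpha>0$, put $\varepsilon=\alpha(e^{\lambda h}-1)\ge\alpha$, and define the ladder by

$$g(1+z)=\lambda^{-1}\log(1+z/\alpha)\qquad(0\le z\le\varepsilon).$$

The payoff function then satisfies

$$2\alpha e^{\lambda f(1+z)}=z+2\alpha\qquad(0\le z\le2\varepsilon). \tag{A.6}$$

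The insiders' types do not depend on $\alpha$. We choose $\alpha$ small enough for Lemma 2 and for the three conditions stated below. From now on, write $Q=Q_s$ and $\omega=\omega(s)$.

*Step 2: instability for $s\in K_j$, where $j<m$ and $j\notin J$.* Use the test path with $u=\tau+\omega$, and put $z_t=\bar x_t-1$. The ranks below $u$ have payoff gain at least $s$, and the ranks in $(u,1]$ keep $x=1$. So $\dot x=1-x$ for all insiders. For the other ranks, $\dot x\ge-Q(g-f)x$, where $f=f(\bar x_t)$. Thus

$$\dot z\ge-z+\int_1^2\big(1-Q(g(r)-f)\big)x_t(r)\,dr. \tag{A.7}$$

In particular, $z_t\ge0$.

Suppose that $t\le1$ and $z_t\le2\varepsilon$. On the ranks in $(1,1+u]$ with $g\le f+s-\sigma$, the integrand in (A.7) is at least $\gamma/e$. If $f+s-\sigma<h$, these ranks have mass $\alpha(e^{\lambda(f+s-\sigma)}-1)$. Otherwise their mass is $u$, which is at least the same expression provided that $\alpha e^{2\lambda h}\le\tau$. By (A.6), their mass is in both cases at least

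$$\tfrac12(z+2\alpha)\big(e^{\lambda(s-\sigma)}-1\big).$$

Now (A.7) and (A.5) give

$$\frac d{dt}\log(z+2\alpha)\ge\frac\gamma6e^{\lambda(s-\sigma)}.$$

The logarithm increases by $\lambda h$ as $z$ goes from $0$ to $2\varepsilon$. Hence the path reaches $1+2\varepsilon$ by time

$$T=\frac{6\lambda h}\gamma e^{-\lambda(s-\sigma)}=\frac{6\lambda h}\gamma e^{-\lambda\sigma}\omega\le\frac\omega2<1.$$

Since $ue^{-T}\ge u-T\ge\tau+\frac12\min_{K'}\omega$, Lemma 5 applies.

*Step 3: stability for $s\in K_j$, where $j<m$ and $j\in J$.* Since $Q(h)=1$,

$$V_Q(\tau+2\omega)\le\varepsilon-\int_{\tau+\omega}^{\tau+2\omega}\big(1-Q(-g(r))\big)\,dr.$$

The integral is positive, because $-g<s$ above rank $\tau+\omega$. It is continuous in $s$ and independent of $\alpha$. So for small $\alpha$, the left side is at most some $-c<0$ throughout $K_j$. Fix $\zeta\le\alpha$ as in Lemma 4, and let $d\le\sigma/3$ be small.

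Suppose that a path from $\bar x_0\in(\frac12,1+\zeta)$ does not converge to $1$. By Lemma 3, it reaches $1+\zeta$ and $1+2\alpha$. Let $t_0<t_1$ be the first times at which it does so. Lemma 4 gives

$$Z_{t_0}<\tau+2\omega+\zeta.$$

Up to time $t_1$, (A.5) and (A.6) imply $F(\bar x_t)\le\lambda^{-1}\log2+d\le\sigma/3+d$. Put

$$r_s=1+\alpha\big(e^{\lambda(s+\sigma)}-1\big)<1+\varepsilon.$$

Every rank above $r_s$ has type at least $s+\sigma-d$, and therefore leaves $I$ at rate one. In particular, $\dot Z=-Z$ up to time $t_1$. Using (A.1) for the ranks below $r_s$, we also get $\dot{\bar x}\le r_s-\bar x$. This is at most $\alpha e^{\lambda(s+\sigma)}$ whenever $\bar x\ge1$.

The path crosses $[1+\alpha,1+2\alpha]$ during $[t_0,t_1]$. Hence

$$t_1-t_0\ge e^{-\lambda(s+\sigma)}=e^{\lambda\sigma}\omega\ge8\omega.$$

With $\tau=3/4$ and $\omega<1/8$, it follows that

$$Z_{t_1}\le\frac{\tau+2\omega}{1+8\omega}+\zeta=\tau-\frac{4\omega}{1+8\omega}+\zeta\le\tau-2\omega+\varepsilon.$$

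This is at most $\tau-2\varepsilon$ provided that $3\varepsilon\le2\min_{K'}\omega$, which contradicts Lemma 3. □

### A.6 Proof of Theorem 2

*Proof of part i).* By a change of the time unit, we may use the rates $R_s(q)=R(\min\{q_+,s\})$ in place of $Q_s$. Let $B=\max|F|$. Choose $A>0$ so that the mass $\mu$ of types in $[-A,A]$ exceeds $\bar x^*$ if $\bar x^*<1$, and exceeds $1-\bar x^*$ if $\bar x^*>0$. Put $s_0=A+3B$.

Suppose that $s_0\le s<s'$ and that $\bar x^*$ is not distributionally stable under $R_s$. After a reflection if necessary, there are strategies $x_0$ with $\bar x_0$ arbitrarily close to $\bar x^*$ and $\limsup\bar x_t>\bar x^*$. Then $\bar x^*<1$, and we may assume $\bar x_0<\mu$.

Construct $x_0'$ by moving all participants with types above $A+2B$ to $O$, and an equal mass of nonparticipants with types in $[-A,A]$ to $I$. There are enough of the latter because $\bar x_0<\mu$.

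Let $\varphi$ be a continuous payoff path with $|\varphi|\le B$. Write $Y^s_t[x_0,\varphi]$ for the aggregate at time $t$ when agents start from $x_0$ and respond to $\varphi$ with rates $R_s$. We claim that

$$Y^s_t[x_0,\varphi]\le Y^s_t[x_0',\varphi]\le Y^{s'}_t[x_0',\varphi]. \tag{A.8}$$

For the first inequality, $x_t(r)$ is affine in $x_0(r)$, with coefficient

$$\exp\Big(-\int_0^tR_s(|\varphi_w-\theta(r)|)\,dw\Big).$$

The distance $|\varphi_w-\theta(r)|$ is at most $A+B$ for the added participants and at least $A+B$ for the removed ones. So the added participants have larger coefficients.

For the second inequality, the types above $A+2B$ start at $O$ and never enter. For every other type, the gain from leaving $I$ is at most $A+3B\le s$. Replacing $s$ by $s'$ leaves their exit rates unchanged and weakly raises their entry rates. This proves (A.8).

Let $x'$ solve (1) from $x_0'$ with rates $R_{s'}$. By (A.8) and (A.2), for some constant $C$,

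$$\bar x_t-\bar x_t'\le Y^{s'}_t[x_0',F(\bar x)]-Y^{s'}_t[x_0',F(\bar x')]\le C\int_0^t(\bar x_w-\bar x'_w)_+\,dw.$$

Gronwall's inequality gives $\bar x'_t\ge\bar x_t$ for all $t$. Since $\bar x_0'=\bar x_0$, the equilibrium is not distributionally stable under $R_{s'}$. □

*Proof of part ii).* By part i), each of the $n$ equilibria changes its status at most once for large $s$. So $(S_k)$ must be eventually constant.

Conversely, suppose that $S_k=S_m$ for all $k\ge m$. Apply Theorem 1 with $K_j=\{s_j\}$ for $j<m$ and $K_m=[s_m,2ns_m]$. Each block in its proof has $h-g(0)=h+a<2s_m$. By (A.3), for small $d$ all payoff gains in the game are below $2ns_m$. The dynamics with $s\ge2ns_m$ therefore coincide up to the unit of time, and all of them select $S_m$. □

### A.7 Proof of Theorem 3

Theorem 1 covers different bounds, so let $Q$ and $\tilde Q$ have the same bound $s\in(0,\infty]$.

Take $g=-a$ on $[0,\tau]$ with $a,h\in(0,s)$. Lemma 2 gives a block that is stable for both functions if $a<h$, and unstable for both if $a>h$. By Lemma 1 and the symmetry between $Q$ and $\tilde Q$, it remains to find a block that is stable for $Q$ and unstable for $\tilde Q$.

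*Case 1: $\tilde Q/Q$ is not nonincreasing on $(0,\infty)$.* There are $0<h<a$ and $p\in(0,1)$ with

$$\tilde Q(h)/\tilde Q(a)<p<Q(h)/Q(a).$$

Let $g$ equal $-a$ on $[0,p\tau]$, rise linearly to $0$ on $[p\tau,p\tau+\delta]$, and vanish on $[p\tau+\delta,1]$. Then $U(Q)$ is within $\delta$ of $\tau(pQ(a)-Q(h))$, and similarly for $\tilde Q$. For small $\delta$ we have $U(Q)<0<U(\tilde Q)$, and Lemma 2 applies.

*Case 2: $\tilde Q/Q$ is nonincreasing on $(0,\infty)$.* The ratio is locally Lipschitz and is constant beyond $s$. It is not constant everywhere, since $Q\ne\tilde Q$ and both have supremum one. So there is $h\in(0,s)$ at which both functions are differentiable and

$$\tilde\kappa:=\tilde Q'(h)/\tilde Q(h)<\kappa:=Q'(h)/Q(h).$$

Choose $b>0$ and $u\in(\tau,\frac78)$ with $bu\tilde\kappa<1<b\tau\kappa$. Then choose an integer $N\ge1$ so large that

$$2c:=\tilde Q(h)(1-bu\tilde\kappa)-\int_0^1\tilde Q(hw^N)\,dw>0.$$

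For small $\varepsilon$, let $g=-(h-b\varepsilon)$ on $[0,\frac78]$, let $g$ rise linearly to $0$ on $[\frac78,1]$, and define the ladder by $g(1+\varepsilon w)=hw^N$ for $w\in[0,1]$. For $y\in[\varepsilon,\frac78]$,

$$V_Q(y)=y\big[Q(h-b\varepsilon)-Q(h)\big]+\varepsilon\Big[Q(h)-\int_0^1Q(hw^N)\,dw\Big], \tag{A.9}$$

and likewise for $\tilde Q$. As $\varepsilon\to0$,

$$\frac{V_Q(\tau-3\varepsilon)}\varepsilon\to Q(h)(1-b\tau\kappa)-\int_0^1Q(hw^N)\,dw<0.$$

By Lemma 4, the block is stable for $Q$ when $\varepsilon$ is small.

Now consider the test path with parameter $u$ under $\tilde Q$. By (A.9), $V_{\tilde Q}(u)\ge c\varepsilon$ for small $\varepsilon$. The two switching rates in (A.4) differ by at most $1$ for $r\le\varepsilon$, and by at most $Lb\varepsilon$ for $r>\varepsilon$, where $L$ is a Lipschitz constant of $\tilde Q$. For $t\le1$, the map $k\mapsto k^2e^{-tk}$ is $3$-Lipschitz on $[0,1]$. Hence

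$$|G''(t)|\le3(1+Lb)\varepsilon\qquad(0\le t\le1).$$

We can therefore fix $T\in(0,1)$, independent of $\varepsilon$, such that $ue^{-T}>\tau$ and $G(t)\ge c\varepsilon t/2$ on $[0,T]$.

On $[T/2,T]$, (A.4) gives $\bar x_t\ge1+c\varepsilon T/4$, and so

$$f(\bar x_t)\ge\phi:=h(cT/8)^N>0.$$

The number $\phi$ does not depend on $\varepsilon$. The crowd leaves at rate at most $\tilde Q(h)$ until time $T/2$, and at rate at most $\tilde Q(h-\phi)$ from then until $T$. The absent insiders enter at rate at least $\tilde Q(h-b\varepsilon)$ throughout. Thus

$$\bar x_T-1\ge(u-\varepsilon)\exp\Big(-\frac T2\big[\tilde Q(h)+\tilde Q(h-\phi)\big]\Big)-u\exp\big(-T\tilde Q(h-b\varepsilon)\big).$$

Because $h<s$, we have $\tilde Q(h-\phi)<\tilde Q(h)$. The right side therefore has a positive limit as $\varepsilon\to0$, and it exceeds $2\varepsilon$ for small $\varepsilon$. By Lemma 5, the block is unstable for $\tilde Q$. □
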